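# Approximation schemes for online decision-making with any number of moves and limited reward memory

Claude

*Autonomous unpublished manuscript*

A decision-maker observes a high-dimensional, path-dependent process for $T$ periods and may act at most $K$ times, choosing among $M$ actions. Chen and Goldberg showed that a conditional simulator suffices to compute a near-optimal policy. Their runtime is polynomial when $K$ is constant and the optimum is a constant fraction of the largest possible reward. Its exponent is a tower whose height grows with $K$.

We show that $K$ can be arbitrary if rewards have limited memory. Suppose each period's reward lies in $[0,1]$ and depends on the whole exogenous history, but only on the times and actions of the last $m$ moves. We compute a policy that always respects the budget $K$ and earns at least $(1-\epsilon)\mathrm{OPT}-\delta$ in expectation, in time $\exp(\mathrm{poly}(m/\epsilon)\log^3(2TM/\delta))$. For fixed $m$ and $\epsilon$ this is quasi-polynomial, uniformly in $K$.

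For dynamic pricing in which past prices do not affect current rewards and total reward is at most one under every price sequence, we obtain additive error $\epsilon$ in polynomial time for fixed $\epsilon$, again uniformly in $K$. We prove that this problem has no fully polynomial scheme in the simulator model.

*Key words:* online decision-making, dynamic pricing, limited price changes, simulation, curse of dimensionality, approximation schemes

## 1. Introduction

A firm exposed to volatile markets must decide when to revise a price, exercise a contractual right, or replace a piece of equipment. The relevant information may include the full history of many commodity prices and demand indicators. Dynamic programming over such histories is infeasible, but simulating them is often easy.

Chen and Goldberg, in *A new approach to high-dimensional online decision-making* (henceforth [CG]), ask whether simulation alone yields efficient and provably near-optimal decisions. They give a positive answer under two restrictions. The number of moves $K$ must be constant. The optimum must also be at least a constant fraction $\alpha$ of the largest possible total reward. Their method nests one stopping problem per move, and its runtime exponent is a tower of height about $K$ in $1/(\alpha\epsilon)$.

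Both restrictions can fail in the applications that motivate the model.

**Example 1 (Dynamic pricing).** A retailer reviews its price hourly and permits fifty changes a year. The budget is too large to treat as a constant and too small to ignore.

**Example 2 (Swing options).** A contract carries dozens of exercise rights and derives much of its value from rare price spikes. Here $K$ is large and $\alpha$ is small.

Some restriction is unavoidable, because an arbitrary reward function can hide all its value in one action sequence. In the examples, however, the reward soon forgets old *actions*, even if the market never forgets its own past. We ask whether this property can replace the limit on the number of moves.

### 1.1. Main contributions

All our results assume a conditional simulator and bounded nonnegative rewards.

- **An approximation scheme for every budget (Theorem 1).** If rewards depend only on the last $m$ moves, we obtain a quasi-polynomial scheme for fixed $m$ and $\epsilon$. The runtime bound does not depend on $K$. It remains quasi-polynomial for relative error $\epsilon$ when $\alpha$ is polynomially small. Memory is counted in moves, so a single move may affect rewards until the end of the horizon.

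- **A polynomial scheme for pricing (Theorem 2).** Suppose only the current price matters, and total reward is at most one under every price sequence. Then additive error $\epsilon$ is achievable in time $(2TM)^{\mathrm{poly}(1/\epsilon)}$ for every $K$. This removes the constant-$K$ restriction from the principal application of [CG].

- **A lower bound (Theorem 3).** In that pricing model, error of order $K^{-5}$ can require $2^{K-1}$ simulator calls.

The main idea is to divide a policy into short runs of moves and let the runs compete for time. Each period charges a rent. In each of logarithmically many rounds, we admit profitable runs in order of arrival, allowing a bounded number to overlap, and then adjust the rents.

A single round can be very poor, since early runs may block valuable later ones. But multiplicative rent updates keep the average load near one. Consequently, with high probability, *every* period is blocked in only a small fraction of the rounds. This bounds the loss by the same fraction of the optimum, whatever the scales of the rewards and the durations of the runs.

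### 1.2. Literature review

The closest work is [CG], which builds on the optimal stopping algorithm of Chen and Goldberg (2026). Taking $m=K$ makes our memory assumption vacuous, and our exponent is then polynomial in $K$. When $K$ and $\alpha$ are both constant, the polynomial bound of [CG] is asymptotically better in $T$ than our quasi-polynomial one.

Cetin, Chen and Goldberg (2025) and Zhang and Jaillet (2025) run gradient methods on an implicit scenario tree, evaluating only the entries they need. We use their idea of recursive evaluation with stored samples. Their efficient guarantees have additive error $\epsilon T$, for packing with sparse columns and for convex multistage programs respectively. Our runs may occupy arbitrarily many periods, and our optimum may be far below $T$.

Sparse sampling (Kearns, Mansour and Ng 2002) avoids dependence on the state space but is exponential in the horizon. For metrical task systems, Coester and Tudose (2026) obtain near-optimal policies at a cost polynomial in the number of Markov request states. Netessine (2006) and Cheung, Simchi-Levi and Wang (2017) study limited price changes under structured demand.

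Several of our tools are borrowed. Cutting at a random offset follows Baker (1994). Replacing a deterministic budget by a few random stages follows the treatment of maturity in Carr (1998). The rent update is a multiplicative-weights method (Plotkin, Shmoys and Tardos 1995). Rounding by dividing by the probability of availability is familiar from Alaei (2014). Our stopping subroutine is the supersolution iteration of Chen and Glasserman (2007); see also Chen, Ma, Liu and Yu (2020). The lower bound uses the sum-check protocol of Lund et al. (1992) and a polynomial query argument found in Juma et al. (2009) and Aaronson and Wigderson (2009).

### 1.3. Organization

Section 2 gives the model, and Section 3 develops the preliminary reductions. Section 4 presents the algorithm and the main results, and Section 5 proves the upper bounds. Section 6 concludes. Supporting proofs and the lower bound are in Section 7.

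## 2. Model

### 2.1. Formal model description

An exogenous process $x_1,\dots,x_T$ has an arbitrary joint law on a countable state space, such as the rational vectors of some dimension. In period $t$, the decision-maker (DM) observes $x_{[t]}=(x_1,\dots,x_t)$. She then either passes or makes a *move*, choosing one of $M$ actions. She may make at most $K$ moves, where $1\le K\le T$.

The reward $r_t$ is a function of $x_{[t]}$ and the moves made through period $t$. Let $\mathrm{OPT}$ be the maximum of $E\sum_t r_t$ over nonanticipating, possibly randomized, policies.

Any initial action is part of the data. A free choice of initial action, as in [CG], can be handled by trying all $M$ choices and comparing the resulting policies by simulation.

### 2.2. Examples

In the pricing and swing models of [CG], the reward depends on the last move alone. If demand also depends on the preceding price, two moves suffice. If it depends on the prices in the last $m$ periods, $m$ moves suffice. The output of a machine that depends on its type and installation date requires one move, however long the machine is kept.

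### 2.3. Assumptions

**Assumption 1 (Limited memory).** For a known $m\ge1$, the reward $r_t$ depends on the moves only through the times and actions of the last $m$ moves made through period $t$. If fewer than $m$ have been made, it may depend on all of them.

**Assumption 2 (Simulator).** Given a history, one simulator call returns either an independent conditional sample of the next state, or the reward for a specified list of moves.

**Assumption 3 (Bounded rewards).** We have $0\le r_t\le1$.

Runtime counts simulator calls, arithmetic operations, random draws, and operations that store or compare states. The dimension enters only through the cost of these operations.

Theorems 2 and 3 concern the following special case.

**Assumption 4 (Pricing).** The reward is $r_t(p_t;x_{[t]})\ge0$, where $p_t$ is the most recent action, and $\sum_t\max_p r_t(p;x_{[t]})\le1$ on every path.

After scaling, the last condition is the reward cap of [CG] applied to all action sequences.

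### 2.4. Additional notation

We write $E_t$ and $P_t$ for conditioning on $x_{[t]}$, and $\omega$ for a full path. We append a period $T+1$ with no information, moves or rewards. A bar denotes an average over rounds. The notation $\mathrm{poly}$ hides absolute constants only.

## 3. Theory and preliminaries

### 3.1. Nested simulation

We first separate the design of a policy from its implementation by sampling.

A *scheme* of depth $D$ and size $S\ge\max(D,T+1)$ is a list of maps $\Phi_1,\dots,\Phi_D$. The map $\Phi_i$ takes a period $t$, a path $\omega$, and the values of tables $f_1,\dots,f_{i-1}$ at the prefixes of $\omega$. In time at most $S$, it returns at most $S$ numbers in $[-S,S]$. A *realization* is any family of tables satisfying
$$
\|f_i(x_{[t]})-E_t\Phi_i\|_\infty\le 1/S
$$
at every history. A policy *reads* the scheme if it computes each decision in time at most $S$, using its own randomness and the table values along the observed history.

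**Lemma 1.** Suppose such a policy makes at most $K$ moves whatever the table values, and earns at least $V$ in expectation under every realization. For $\delta\in(0,1)$, it has an implementation that makes at most $K$ moves, earns at least $V-\delta$ in expectation, and runs in time $(S/\delta)^{O(D)}$.

We may therefore fix an arbitrary realization throughout the analysis.

### 3.2. Runs

Fix a length bound $b$. An *ordinary run* consists of moves at times $s=t_1<\dots<t_i$, with $1\le i\le b$, and a closing time $c\in(t_i,T+1]$. It occupies periods $s,\dots,c-1$. Its reward is
$$
R(\rho)=\sum_{t_m\le t<c}r_t,
$$
or zero if $i<m$. By Assumption 1, this quantity does not depend on moves before the run.

An *opening run* has between zero and $b$ moves and occupies periods $1,\dots,c-1$, where $c\ge1$. Its reward includes all these periods.

A *run policy* chooses the moves and closing time online. It decides to close at $c$ after seeing $x_c$, and another run may start in that same period. By nonnegativity, an opening run followed by disjoint ordinary runs earns at least the sum of their run rewards.

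The next two lemmas let us optimize one run very accurately.

**Lemma 2 (Stopping).** Let $H\ge1$ and $\theta\in(0,1/2)$. Let $Z_t\in[-H,H]$ be adapted and computable from existing tables, and set $V_t=\sup_{\tau\ge t}E_tZ_\tau$. With $O(\log(H/\theta))$ further tables, one can compute an adapted $U$ satisfying $V\le U\le V+\theta$. From any history, stopping when first $Z_t\ge U_t-\theta$ loses at most $\theta$.

**Lemma 3 (One run).** Let $u(\rho,\omega)\in[-H,H]$ be computable from existing tables along $\omega$. With $O(b\log(bH/\theta))$ further tables, one can compute an adapted number $g_s$ and a run policy $\pi_s$ for every start time $s$, such that
$$
g_s-\theta\le E_su(\pi_s,\omega)\le\sup_\pi E_su(\pi,\omega)\le g_s. \tag{1}
$$
The policy is deterministic given the tables. A $\theta$-optimal opening run policy can be computed in the same way.

Each new table has $(2TM)^{O(b)}$ entries, and its defining map uses that many operations and evaluations of $u$. The required range and inverse tolerance are polynomial in $b,T,H,1/\theta$.

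### 3.3. Optimality equations without a move counter

Let $\epsilon\le1/10$, and put
$$
b=\lceil m/\epsilon\rceil,\qquad J=\lceil\epsilon^{-3}\rceil,\qquad K_0=b(2J+2).
$$
Budgets $K\le K_0$ will be handled directly by Lemma 3. For $K>K_0$, define
$$
Q=\lfloor K/b\rfloor-1\ge2J,\qquad q=(1+\epsilon)J/Q\le1.
$$

Consider the following auxiliary problem. The DM plays an opening run and then ordinary runs, with no move budget. She has $J$ *lives*. Whenever an ordinary run closes, an independent coin removes one life with probability $q$. She cannot start a run without a life.

Let $X_t\in[0,T]$ be an adapted exit payoff with $X_{T+1}=0$. In the *one-life problem* from time $t$, the DM collects ordinary run rewards until she loses a life. If this happens at time $c$, she also receives $X_c$. Denote the optimal value by $(\mathcal LX)_t$.

The values with $j$ lives, and the value of the whole auxiliary problem, satisfy
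$$
W^0=0,\qquad W^j=\mathcal LW^{j-1},\qquad
V^*=\sup_{\text{opening run policies}}E[R(\rho)+W^J_c]. \tag{2}
$$

**Proposition 1.**

(i) $V^*\ge(1-6\epsilon)\mathrm{OPT}$.

(ii) Any auxiliary policy, halted after its $Q$th ordinary run, makes at most $K$ moves. Halting loses at most $2\epsilon V^*$ in expectation.

The recursion (2) has only $J$ levels. The remaining difficulty is that one life may contain arbitrarily many runs.

## 4. Algorithm

### 4.1. Subroutine for one life

Fix a starting history at time $t_0$ and an exit payoff $X$. For a run starting at $s$ and closing at $c$, define
$$
w(\rho)=R(\rho)+qX_c\in[0,2T],\qquad
o_t(\rho)=\begin{cases}0,&t<s,\\1,&s\le t<c,\\q,&t\ge c.\end{cases}
$$
Thus $o_t(\rho)$ is the probability that playing the run makes the current life unavailable in period $t$.

The subroutine has accuracy parameters $\eta\le1/10$ and $\delta_1\in(0,1)$. Set $\gamma=\eta^3$ and $\theta=\delta_1/(6T^2)$. Choose an integer $N=O(\eta^{-4}\log(T/(\eta\theta)))$ such that
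$$
\gamma N\ge1,\qquad 4NT^2e^{-\eta^4N}\le\theta^2. \tag{3}
$$

**Subroutine $\mathcal R$: planning.** Set the initial rents to $y_t^1=\theta$ for $t_0\le t\le T$. In rounds $k=1,\dots,N$, do the following.

1. Apply Lemma 3 to the payoff $w(\rho)-\sum_t o_t(\rho)y_t^k$, obtaining $g_s^k$ and $\pi_s^k$.
2. Go through $s=t_0,\dots,T$ in order. Let $h_s^k$ be the sum of $o_s$ over the runs admitted before $s$ in this round. Call $s$ *blocked* if $h_s^k>1/\eta$. Admit a run following $\pi_s^k$ if $s$ is not blocked and $g_s^k>0$.
3. Let $a_s^k\in\{0,1\}$ indicate admission, and define the load $\ell_s^k=h_s^k+a_s^k$. Update
$$
y_t^{k+1}=y_t^k\bigl(1+\gamma(\ell_t^k-1)\bigr). \tag{4}
$$

Admitted runs are virtual and may overlap. All admissions, loads and rents are adapted, so the DM can follow all $N$ rounds along the observed history.

**Subroutine $\mathcal R$: execution.** Put
$$
\lambda=\frac1{(1+2\eta)N},\qquad F_s=1-\lambda\sum_kh_s^k.
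$$
Call the DM *free* if she retains the current life and has no run in progress. If she is free at $s$, she starts each run admitted at $s$ with probability $\lambda/F_s$, and otherwise passes. From the first period with $\bar\ell_s>1+2\eta$ onward, she starts no further runs in this life.

### 4.2. Main algorithm

If $K\le K_0$, apply Lemma 3 to an opening run with length bound $K$. Otherwise set $\eta=\epsilon/(4J)$ and $\delta_1=\delta/(2J+2)$, and proceed as follows.

1. Set $X^0=0$.
2. For $j=1,\dots,J$, construct $\mathcal R$ with exit payoff $X^{j-1}$, for all starting times in parallel. Let $Y^j_t$ be its expected payoff from time $t$. Use one more table to obtain $X^j\ge0$ with $Y^j-\delta_1\le X^j\le Y^j$.
3. Play a $\delta_1$-optimal opening run for the payoff $R(\rho)+X_c^J$. Then execute the subroutines for $j=J,J-1,\dots,1$, passing to the next whenever a life is lost.
4. Make no further moves after the $Q$th ordinary run.

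The tables are evaluated using Lemma 1.

### 4.3. Main results: performance and complexity

**Theorem 1.** Under Assumptions 1–3, for every $K$ and all $\epsilon,\delta\in(0,1)$, one can implement a policy that always makes at most $K$ moves and satisfies
$$
E\sum_t r_t\ge(1-\epsilon)\mathrm{OPT}-\delta.
$$
Its total runtime is at most
$$
\exp\!\Big(\mathrm{poly}(m/\epsilon)\,\log^3(2TM/\delta)\Big).
$$

If $\mathrm{OPT}\ge\alpha$ for a known $\alpha\in(0,1)$, taking $\delta=\epsilon\alpha$ gives a $(1-2\epsilon)$-approximation. The boundedness assumption of [CG] implies this condition after scaling.

**Theorem 2.** Under Assumptions 2 and 4, for every $K$ and $\epsilon\in(0,1)$, one can implement a policy with at most $K$ price changes and expected reward at least $\mathrm{OPT}-\epsilon$. Its total runtime is $(2TM)^{\mathrm{poly}(1/\epsilon)}$.

**Theorem 3.** For every $K\ge2$, there is a family of instances satisfying Assumptions 2 and 4, with $T=O(K^4)$, $M=O(K^7)$ and $\mathrm{OPT}\ge1/2$, that has the following property. Any algorithm making fewer than $2^{K-1}$ simulator calls has expected reward below $\mathrm{OPT}-2^{-16}K^{-5}$ on some instance of the family.

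**Remark 1.** Theorem 3 rules out runtime polynomial in $T$, $M$ and $1/\epsilon$ in either upper bound. The exponent in Theorem 1 must also grow with $m$. Indeed, take $T=K=m$ and reward only one secret action sequence. A constant approximation then needs $\Omega(M^m)$ reward queries.

## 5. Analysis

### 5.1. Analysis of the subroutine

**Proposition 2.** From every starting history, $\mathcal R$ is well defined and has expected payoff at least $(1-4\eta)(\mathcal LX)_{t_0}-\delta_1$.

*Proof.* All expectations are conditional on the starting history. Sums over periods run from $t_0$ to $T$. Write $w_s^k$ for the value of $w$ under $\pi_s^k$, and set
$$
A=\frac1N\sum_kE\sum_sa_s^kw_s^k,\qquad
G_s=\frac1N\sum_ka_s^kg_s^k\ge0.
$$

**Step 1: the average load is nearly feasible.** Within a round, the load increases only upon admission. Hence $0\le\ell_t^k\le1+1/\eta$. In particular, $|\gamma(\ell_t^k-1)|\le\eta^2$, and all rents are positive.

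Admission at $s$ is determined by $x_{[s]}$. Summing the first inequality of (1) over admitted runs therefore gives
$$
E\sum_ty_t^k\ell_t^k
\le E\sum_sa_s^k(w_s^k-g_s^k+\theta)\le3T^2. \tag{5}
$$
The update (4) telescopes to
$$
y_t^{N+1}=\theta+\gamma\sum_ky_t^k(\ell_t^k-1). \tag{6}
$$
Together these imply $E\sum_ty_t^{N+1}\le4NT^2$.

On the other hand, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Thus
$$
\log(y_t^{N+1}/\theta)\ge\gamma N(\bar\ell_t-1)-\gamma^2N/\eta^2
=\gamma N(\bar\ell_t-1-\eta).
$$
Let $\mathcal B$ be the event that $\bar\ell_t>1+2\eta$ for some $t$. On $\mathcal B$, some final rent exceeds $\theta e^{\eta^4N}$. Markov's inequality and (3) give
$$
P(\mathcal B)\le\theta. \tag{7}
$$

**Step 2: the admitted runs pay for the rents.** Since $y_t^{N+1}>0$ and $\gamma N\ge1$, equation (6) gives
$$
\frac1N\sum_ky_t^k\ell_t^k\ge\bar y_t-\theta.
$$
Averaging the first inequality of (5), we obtain
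$$
A\ge E\sum_sG_s+E\sum_t\bar y_t-2T\theta. \tag{8}
$$

**Step 3: blocking costs only a fraction of the optimum.** Let $\beta_s$ be the fraction of rounds in which $s$ is blocked. This is determined by $x_{[s]}$, and $\beta_s\le\eta\bar\ell_s$.

Fix any run policy starting at $s$. In an unblocked round, its expected payoff net of rent is at most $a_s^kg_s^k$, by (1) and the admission rule. In a blocked round, that net payoff is at most $E_sw$, which does not depend on the round. Averaging yields
$$
(1-\beta_s)E_sw\le G_s+E_s\sum_to_t\bar y_t. \tag{9}
$$

Now take an optimal policy for the one-life problem. Let $I_s$ indicate that it starts a run at $s$, and call that run $\rho_s$. Averaging over the life coins gives
$$
E\sum_sI_sw(\rho_s)=(\mathcal LX)_{t_0},\qquad
E\sum_sI_s\sum_to_t(\rho_s)\bar y_t\le E\sum_t\bar y_t.
$$
For the inequality, condition on the path. The conditional expectation of $\sum_sI_so_t(\rho_s)$ is the probability that a run is in progress at $t$ or that the life has been lost by then. It is therefore at most one.

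Apply (9) whenever this policy starts a run. We have $\beta_s\le2\eta$ unless $\bar\ell_s>1+2\eta$. By (7) and $w\le2T$, the exceptional starts contribute at most $2T^2\theta$. Using $G_s\ge0$ and then (8),
$$
(1-2\eta)(\mathcal LX)_{t_0}
\le E\sum_sG_s+E\sum_t\bar y_t+2T^2\theta
\le A+4T^2\theta. \tag{10}
$$

**Step 4: execution.** Condition on the path. We claim that every run admitted before the cutoff is played with probability exactly $\lambda$.

Suppose this holds for runs starting before $s$. The DM fails to be free at $s$ precisely when one of those runs is still in progress or has cost her the life. These events are disjoint, with total probability $\lambda\sum_kh_s^k$. She is therefore free with probability $F_s$.

Before the cutoff, $\lambda\sum_k\ell_s^k\le1$, so $\lambda\sum_ka_s^k\le F_s$. The prescribed probabilities are valid, and each run admitted at $s$ is played with probability $\lambda$. This proves the claim.

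The expected payoff given the path is thus $\lambda\sum a_s^kw_s^k$, summed over runs admitted before the cutoff. By (7), its expectation is at least $(A-2T^2\theta)/(1+2\eta)$. By (10), this is at least
$$
(1-4\eta)(\mathcal LX)_{t_0}-6T^2\theta.
$$
Since $6T^2\theta=\delta_1$, the proof is complete. ∎

### 5.2. Proof of Theorem 1

We may assume $\epsilon\le1/10$. If $K\le K_0$, the best opening run with length bound $K$ has value $\mathrm{OPT}$. Lemmas 1 and 3 then give the result, since $K_0=O(m/\epsilon^4)$. Suppose now that $K>K_0$.

**Performance.** Step 4 above expresses $Y^j$ as the conditional expectation of a computable function of the path. One table estimates it. Subtracting the tolerance and taking the positive part gives the required $X^j$.

By induction, the concatenated policy with $j$ lives earns at least $X^j$ in conditional expectation. In particular $X^j\le T$, as the subroutine requires. Proposition 2 gives
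$$
X^j\ge(1-4\eta)\mathcal LX^{j-1}-2\delta_1.
$$
If $X\ge\kappa W-d$ with $0\le\kappa\le1$ and $d\ge0$, then $\mathcal LX\ge\kappa\mathcal LW-d$. This follows by using the same policy, because the exit payoff is collected at most once. Induction and $4\eta J=\epsilon$ now give
$$
X^J\ge(1-\epsilon)W^J-2J\delta_1.
$$

With the opening run included, the auxiliary policy earns at least $(1-\epsilon)V^*-(2J+1)\delta_1$. Apply Proposition 1, and then Lemma 1 with error $\delta_1$. The implemented policy earns at least
$$
(1-3\epsilon)V^*-\delta\ge(1-9\epsilon)\mathrm{OPT}-\delta.
$$
It makes at most $b(Q+1)\le K$ moves regardless of estimation errors.

**Complexity.** Put $n=2TM/\delta$. There are $J$ layers, each with $N\le\mathrm{poly}(1/\epsilon)\log n$ rounds. By (4), every rent is at most $e^{\eta^2N}\le n^{\mathrm{poly}(1/\epsilon)}$. Each use of Lemma 3 therefore adds $\mathrm{poly}(m/\epsilon)\log n$ tables.

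Treating all starting times in parallel multiplies the number of entries by $T$. Given the earlier tables along a path, all rents on that path are computed by forward passes, in time polynomial in $N$ and $(2TM)^b$. The complete scheme thus has
$$
D\le\mathrm{poly}(m/\epsilon)\log^2n,\qquad
\log S\le\mathrm{poly}(m/\epsilon)\log n.
$$
Lemma 1 gives the stated runtime. Replacing $\epsilon$ by $\epsilon/10$ completes the proof. ∎

### 5.3. Proof of Theorem 2

Assume that $1/\epsilon\ge4$ is an integer. We construct a scheme of depth $\mathrm{poly}(1/\epsilon)$ and size $\mathrm{poly}(TM/\epsilon)$ whose policy loses $O(\epsilon)$. Lemma 1 and rescaling then prove the theorem.

**Epochs.** Let $\Gamma_t=\sum_{u\le t}\max_pr_u(p)$. Call $t$ an *epoch* if
$$
\lfloor K\Gamma_t/\epsilon\rfloor>\lfloor K\Gamma_{t-1}/\epsilon\rfloor.
$$
Epochs are recognized online, and there are at most $K/\epsilon$ of them. Every stretch of consecutive non-epochs carries reward less than $\epsilon/K$.

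Consider the policy that adopts the optimal policy's price at each epoch and passes at other times. It makes at most $K$ moves. It loses reward only in stretches where the optimal policy moves, so its loss is at most $\epsilon$.

If $K\le\epsilon^{-6}$, use backward induction over the epochs, recording the price and the remaining budget. This takes $O(\epsilon^{-7})$ tables. Assume henceforth that $K>\epsilon^{-6}$.

**Windows.** Group the epochs into consecutive windows of $\epsilon^{-2}$ epochs, the last possibly shorter. Each window lasts until the next begins, or until the horizon ends. There are at most $2\epsilon K$ windows.

A *window policy* sets a fresh price at the first epoch of each window, and may change it at later epochs of that window. Let $R$ be its reward from the first epoch onward. Let $KC$ count its changes other than those opening a window. Then $R\le1$ and $C\le1/\epsilon$. The preceding construction gives a window policy with $C\le1$ and $ER\ge\mathrm{OPT}-2\epsilon$.

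**Multipliers.** Set $N=\epsilon^{-8}$ and $\mu^1=0$. In round $k$, find a window policy maximizing $E[R-\mu^kC]$ to within $\epsilon$, and denote its outcomes by $R^k,C^k$. On each path, set
$$
\mu^{k+1}=\operatorname{proj}_{[0,\epsilon^{-2}]}\bigl(\mu^k+\epsilon^3(C^k-1)\bigr).
$$
A counted change at $t$ has cost $E_t\mu^k/K$. The maximization therefore separates over windows. Backward induction in all windows at once uses $O(\epsilon^{-2})$ tables per round, with inverse-polynomial tolerance.

For any $\mu\in[0,\epsilon^{-2}]$, expand $(\mu^{k+1}-\mu)^2$ and sum over $k$. Since projection is nonexpansive and $|C^k-1|\le1/\epsilon$, on every path we have
$$
\frac1N\sum_k(\mu-\mu^k)(C^k-1)
\le\frac{\epsilon^{-4}}{2\epsilon^3N}+\frac{\epsilon^3}{2\epsilon^2}=\epsilon.
$$
Maximize over $\mu$ pathwise, and compare each round with the policy having $C\le1$. This yields
$$
E\bigl[\bar R-\epsilon^{-2}(\bar C-1)^+\bigr]\ge\mathrm{OPT}-4\epsilon.
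$$
Hence $E\bar R\ge\mathrm{OPT}-4\epsilon$. Also $E(\bar C-1)^+\le2\epsilon^2$, so $P(\bar C>1+\epsilon)\le2\epsilon$.

**Rounding.** In each window, follow an independent uniformly random round. This virtual policy has expected reward $E\bar R$. Given the path, its number of counted changes has mean $K\bar C$ and variance at most $K\epsilon^{-3}$. By Chebyshev's inequality, it exceeds its mean by $\epsilon K$ with probability at most $\epsilon$.

Put $j=\lfloor4\epsilon K\rfloor$. Including window openings, the virtual policy makes at most $K+j$ moves with probability at least $1-3\epsilon$.

Independently choose a uniformly random $j$-element subset of $\{1,\dots,K+j\}$. Follow the virtual policy, but omit the moves with these indices and all moves after index $K+j$. This uses at most $K$ moves.

An omission affects rewards only until the next virtual move. The random omissions therefore lose at most $j/(K+j)\le4\epsilon$ in expectation. The final truncation loses at most $3\epsilon$. The expected reward is at least $\mathrm{OPT}-11\epsilon$. ∎

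## 6. Conclusion

For bounded nonnegative rewards that depend on a fixed number of recent moves, a conditional simulator yields a quasi-polynomial approximation scheme for every move budget. In the pricing model of Assumption 4, the scheme can be made polynomial but not fully polynomial.

The exponents are large, and the results concern approximability rather than practical runtimes. We have not proved a polynomial bound in the full generality of Theorem 1. Explicit move costs and inventory constraints are also outside our model.

## 7. Technical appendix

### 7.1. Proof of Lemma 1

To each pair $(i,v)$ of a level and a history, attach $L$ independent conditional continuations of $v$. Define $\hat f_i(v)$ as the sample average of $\Phi_i$, using the earlier tables $\hat f$.

Define a second family $f_i(v)$ from the same samples, using the earlier tables $f$. Project each coordinate of this average onto the interval of radius $1/S$ around its true conditional mean. Say that $(i,v)$ *fails* if the projection changes it. The family $f$ is always a realization, and it is independent of the actual path.

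Call $(i,v)$ *needed* if $v$ is a prefix of the actual path, or a prefix of a sample attached to a needed pair at a higher level. There are at most $D(T+1)(1+(T+1)L)^D$ needed pairs.

Whether $(i,v)$ is needed depends only on the actual path and the samples above level $i$. Whether it fails depends only on samples at levels at most $i$. These events are independent. By Hoeffding's inequality, the failure probability is at most $2S\exp(-L/(2S^4))$.

Take $L=\lceil(2S/\delta)^c\rceil$ for a sufficiently large absolute constant $c$. Since $D\le S$, a union bound shows that some needed pair fails with probability at most $\delta/T$. If none fails, induction on the level gives $\hat f=f$ on all needed pairs. Using $\hat f$ therefore loses at most $\delta$ in expected reward.

The implementation draws samples only when needed and stores them for reuse. Its cost is $(S/\delta)^{O(D)}$. ∎

### 7.2. Proofs of Lemmas 2 and 3

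*Proof of Lemma 2.* Call $U$ a *supersolution* if $U_t\ge Z_t$ and $U_t\ge E_tU_{t+1}$. Every supersolution dominates $V$. Suppose $U$ is one and that $e=U-V\le a$. Define
$$
A_{t,s}=\sum_{u=t}^{s-1}(U_u-E_uU_{u+1}),\qquad
\xi_t=\min_{s\ge t}(A_{t,s}+U_s-Z_s),\qquad
U'_t=U_t-E_t\xi_t.
$$
The inequalities $\xi_t\le U_t-Z_t$ and $\xi_t\le A_{t,t+1}+\xi_{t+1}$ show that $U'$ is a supersolution.

We claim that $U'-V\le a/2$. The process $U_s+A_{t,s}$ is a martingale in $s$, and $V$ is a supermartingale. Thus $e_t\le E_t[A_{t,\tau}+e_\tau]$ for every stopping time $\tau\ge t$.

For $z\ge0$, let $\tau$ be the first $s\ge t$ at which
$$
A_{t,s}+U_s-Z_s\le z,\quad\text{or}\quad A_{t,s+1}>z,\quad\text{or}\quad s=T+1.
$$
This is a stopping time because $A_{t,s+1}$ is known at $s$. We always have $A_{t,\tau}\le z$. If $\xi_t\le z$, monotonicity of $A_{t,\cdot}$ forces the first condition to hold at $\tau$. In that case $A_{t,\tau}+e_\tau\le z$. Consequently,
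$$
e_t\le z+aP_t(\xi_t>z).
$$
Integrating over $z\in[0,e_t]$ gives $E_t\xi_t\ge e_t^2/(2a)$. Hence $U'_t-V_t\le e_t-e_t^2/(2a)\le a/2$, proving the claim.

Two tables of tolerance $\zeta$ estimate $U'$ within $\zeta'=(T+1)\zeta$. The first estimates $E_uU_{u+1}$, and the second estimates $E_t\xi_t$. Add $(2(T+1-t)+1)\zeta'$ to the estimate at time $t$. Its excess over $U'_t$ then lies between $2(T+1-t)\zeta'$ and $2(T+2-t)\zeta'$. It is therefore again a supersolution, with error at most $a/2+2(T+1)^2\zeta$.

Start from $U=H$, take $\zeta\le\theta/(8(T+1)^2)$, and iterate $\lceil\log_2(4H/\theta)\rceil$ times. This gives $V\le U\le V+\theta$.

Before the stated stopping rule stops, $Z_t<U_t-\theta\le V_t$. Thus $V$ is a martingale up to that time. At that time, $Z\ge V-\theta$, which proves the policy guarantee. ∎

*Proof of Lemma 3.* For a list of moves $\sigma$ whose last move is at $t$, let $G(\sigma)$ be the optimal conditional payoff. It equals $\sup_{\tau>t}E_tZ_\tau$, where
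$$
Z_\tau=\max\Bigl\{E_\tau u(\sigma\text{ closed at }\tau,\omega),\ \max_aG(\sigma,(\tau,a))\Bigr\}.
$$
The second option is absent if $\sigma$ has $b$ moves or $\tau=T+1$.

One table estimates all closing payoffs. Work backward in the length of $\sigma$, treating all $(2TM)^{O(b)}$ lists in parallel. At each length, apply Lemma 2 with accuracy $\theta'$ to the estimated $Z$. Use one further table to take the expectation at time $t$.

Maxima and optimal stopping values are nonexpansive in the supremum norm. Each length therefore adds $O(\theta')$ to the value error. It also adds $O(\theta')$ to the gap between the estimate and the payoff of the policy that stops as in Lemma 2 and takes the best estimated option.

Choose $\theta'$ to be a sufficiently small constant multiple of $\theta/b$. Maximize over the first action and add the accumulated value error to the estimate. This gives (1). For an opening run, continue the recursion to the empty list. ∎

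### 7.3. Proof of Proposition 1

(i) Simulate an optimal policy, and choose $u$ uniformly from $\{1,\dots,b\}$. Put its first $u$ moves in the opening run, and divide the rest into consecutive groups of $b$. Close each run when the next begins, and the last run at $T+1$.

A period's reward goes uncounted only if the most recent move is among the first $m-1$ moves of an ordinary run. This happens for at most $m-1$ values of $u$. The expected sum of run rewards is thus at least $(1-\epsilon)\mathrm{OPT}$. There are at most $Q+2$ ordinary runs.

Retain each ordinary run independently with probability $1-4\epsilon$, and play the retained runs while lives remain. Omitting a run does not change the other run rewards. Given the path and $u$, the number of retained runs whose coin removes a life is dominated by a binomial variable with mean
$$
(Q+2)(1-4\epsilon)q\le(1+\epsilon)^2(1-4\epsilon)J\le(1-\epsilon)J.
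$$
By Chebyshev's inequality, this number reaches $J$ with probability at most $1/(\epsilon^2J)\le\epsilon$. Each run is therefore played with conditional probability at least $1-5\epsilon$. This proves (i).

(ii) The halted policy makes at most $b(Q+1)\le K$ moves. Generate the life coins in advance, indexed by run number. Let $\mathcal E$ be the event that the first $Q$ coins remove fewer than $J$ lives. Their expected total is $(1+\epsilon)J$, so Chebyshev's inequality gives $P(\mathcal E)\le2\epsilon$.

Let $\tau$ be the closing time of the $Q$th ordinary run, or $T+1$ if there is none. Halting loses at most $E[1_{\mathcal E}W_\tau^J]$.

The process $W^J$ is a supermartingale because the DM may wait. Conditional on all her internal randomness, including the coins, $\tau$ is a stopping time of the exogenous process. Optional stopping gives
$$
E[1_{\mathcal E}W_\tau^J]\le P(\mathcal E)\,EW_1^J\le2\epsilon V^*.
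$$
The last inequality holds because the opening run may close immediately. ∎

### 7.4. Proof of Theorem 3

**Construction.** Put $d=K-1$. Choose a finite field $\mathbb F$ with $8K\le|\mathbb F|\le16K$. Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F$ of degree at most two, and put $L=|\mathcal P|=|\mathbb F|^3$.

An instance is specified by a polynomial $f$ in $d$ variables, of degree at most two in each. The exogenous information consists of independent uniform elements $\xi_1,\dots,\xi_d\in\mathbb F$.

Prices are labeled by triples $(i,u,v)$, where $0\le i\le K$ and $u,v\in\mathcal P$. The initial price is $(0,0,0)$. There are $K$ stages, and $\xi_{i-1}$ is revealed at the beginning of stage $i\ge2$.

Stage $i$ contains two consecutive periods for each $g\in\mathcal P$, with the following rewards.

| Price | First period | Second period |
|---|---|---|
| $(i-1,\cdot,v)$ | $1+1_{v=g}$ | $1-1_{v=g}$ |
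| $(i,u,\cdot)$ | $1-1_{u=g}$ | $1+1_{u=g}$ |
| Any other | $0$ | $0$ |

The stage ends with a test period. This period pays $H=4KL$ to a price $(i,u,v)$ that passes the test, and zero to all other prices. The tests are as follows.

- For $i=1$, there is no condition.
- For $2\le i\le d$, the condition is $v(0)+v(1)=u(\xi_{i-1})$.
- For $i=K$, the condition is $u(\xi_d)=f(\xi_1,\dots,\xi_d)$.

Thus $T=K(2L+1)=O(K^4)$ and $M=(K+1)L^2=O(K^7)$.

**The optimal reward.** Put $V=K(H+2L+2)$. A policy that misses a test reward earns at most $(K-1)H+4KL\le V-1$.

A policy that collects every test reward moves exactly once in each stage. Suppose it moves from $(i-1,\cdot,v)$ to $(i,u,\cdot)$. If it does so in the second period of pair $g$, the paired periods pay $2L+1_{v=g}+1_{u=g}$. At any other switching time, they pay $2L$.

The total is therefore at most $V$. It is at most $V-1$ unless the prices form a chain $(i,g_{i-1},g_i)$ passing every test. Such a chain can be chosen online by taking $g_0=g_K=0$ and, for $1\le i\le d$, the polynomials
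$$
g_i^*(z)=\sum_{b\in\{0,1\}^{d-i}}f(\xi_1,\dots,\xi_{i-1},z,b).
$$
Hence $\mathrm{OPT}=V$.

**Few queries do not determine the first move.** Choose $f$ uniformly. A simulator call reveals at most one value of $f$. Fix the algorithm's randomness and the state samples returned to it. Let $Y$ be the set of points queried through the first test, so that $|Y|<2^d$.

By dimension counting, some nonzero multilinear polynomial $h$ vanishes on $Y$. It is nonzero at some $b\in\{0,1\}^d$. Multiply $h$ by the multilinear indicator of $b$. The product has individual degrees at most two, vanishes on $Y$, and has nonzero sum over $\{0,1\}^d$.

Conditional on the query answers, $f$ is uniform on a coset of the polynomials vanishing on $Y$. Its sum over $\{0,1\}^d$ is consequently uniform in $\mathbb F$. That sum equals $g_1^*(0)+g_1^*(1)$. The algorithm therefore chooses $g_1=g_1^*$ with probability at most $1/|\mathbb F|$.

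**A wrong first move is usually detected.** Suppose a chain passes every test although $g_1\ne g_1^*$. Let $i\le d$ be the last index with $g_i\ne g_i^*$. Test $i+1$ forces $g_i(\xi_i)=g_i^*(\xi_i)$.

Each $g_i$ is chosen before $\xi_i$ is revealed, and distinct polynomials of degree at most two agree at no more than two points. The overall probability of earning $V$ is thus at most $(1+2d)/|\mathbb F|\le1/4$. For some fixed $f$, the expected loss is at least $3/4$.

Finally, divide all rewards by $2KH$. We have $K(H+4L)\le2KH\le2^{15}K^5$ and $V\ge KH$. The scaled instance therefore satisfies Assumption 4, has $\mathrm{OPT}\ge1/2$, and has expected loss greater than $2^{-16}K^{-5}$. ∎

## References

Aaronson S, Wigderson A (2009) Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory* 1(1).

Alaei S (2014) Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2).

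Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41(1).

Carr P (1998) Randomization and the American put. *Review of Financial Studies* 11(3).

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen N, Glasserman P (2007) Additive and multiplicative duals for American option pricing. *Finance and Stochastics* 11(2).

Chen N, Ma X, Liu Y, Yu W (2020) Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

[CG] Chen Y, Goldberg D. A new approach to high-dimensional online decision-making. Manuscript, Cornell University.

Chen Y, Goldberg DA (2026) Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*. Earlier version: arXiv:1807.02227.

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6).

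Coester C, Tudose A (2026) Markov metrical task systems. arXiv:2611.37867.

Juma A, Kabanets V, Rackoff C, Shpilka A (2009) The black-box query complexity of polynomial summation. *Computational Complexity* 18(1).

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4).

Netessine S (2006) Dynamic pricing of inventory/capacity with infrequent price changes. *European Journal of Operational Research* 174(1).

Plotkin SA, Shmoys DB, Tardos É (1995) Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20(2).

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
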